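\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{convention}[theorem]{Convention}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\RR}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\OO}{\mathcal O}
\newcommand{\pp}{\mathfrak p}
\newcommand{\qq}{\mathfrak q}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator{\mm}{m}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{flushleft}
{\Large\textbf{Global Minima on Non-Archimedean Polydisc Spaces:\\ Existence and Bounds of Optimal Order}}
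\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}

Lezeau, Fam, Monod and Ren proved that a positive linear combination of absolute values of polynomials attains its minimum over a locally compact field, under a condition at infinity. We extend this to all complete discretely valued fields and make it quantitative. For polynomials of degree $d$ in $n$ variables, the objective grows away from its minimisers with exponent $O_n(d^n)$. If the coefficients lie in $\ZZ$ or $F[t]$ and have logarithmic size $h$, then, for fixed weights, all minimisers lie in a polydisc of logarithmic radius $O_n(d^{n-1}h)$, and precision $O_n(d^nh)$ determines the minimum exactly. All three bounds are optimal up to a factor depending only on $n$. The main step is a simultaneous form of Greenberg's approximation theorem with constants of optimal order, valid in every characteristic.

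\paragraph{Keywords:} Non-Archimedean optimisation, Greenberg approximation, {\L}ojasiewicz inequality, Chow forms

\section{Introduction}

Polydisc spaces were introduced in \cite{LFMR26} as domains for optimisation with hierarchical data. The space $\mathcal B^n$ over a complete non-Archimedean field $K$ consists of the closed polydiscs with centre in $K^n$. Its basic objective functions are the \emph{absolute polynomial sums}
\[
\ell=a_1|f_1|+\dots+a_m|f_m|,\qquad a_i>0,\quad f_i\in K[X_1,\dots,X_n].
\]
The existence theorem for general $f_i$ in \cite[Section 5.1]{LFMR26} says that $\ell$ has a global minimum if $K$ is locally compact and the projective hypersurfaces of the $f_i$ have no common point. It also covers the immediate case of a common zero in $K^n$.

That theorem is proved by compactness, so it leaves three questions that matter to a search algorithm. How large must the initial polydisc be? How deep must the search go? How close to a minimiser is a point of nearly minimal loss? The first is answered in \cite{LFMR26} for $n=1$. In this paper, we remove local compactness and answer all three in every dimension.

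\subsection{Main Contributions and Structure of the Paper}

Our main result is Theorem \ref{thm:main}. Let $K$ be complete and discretely valued, with any residue field. Let the $f_i$ have degree at most $d$ and no common $K$-rational zero at infinity, and put
\[
c_n=(2n)^{4(n+1)^2}.
\]
Then $\ell$ has a global minimum $\ell_*$, and the set $M\subseteq K^n$ of minimisers satisfies
\[
\ell(x)-\ell_*\ \ge\ \kappa\cdot\min\{1,\dist(x,M)\}^{c_nd^n}\qquad(x\in K^n)
\]
for some $\kappa>0$. Suppose moreover that the coefficients lie in $\ZZ$ or $F[t]$ and have logarithmic size $h$, and let $\omega$ be the logarithmic spread of the weights. Then every minimiser has valuation at least $-c_nd^{n-1}h-\omega$. At a minimiser, each $f_i$ either vanishes or has valuation at most $c_nd^n(h+\omega)$.

Section \ref{sec:chow} collects estimates for Chow forms. In Section \ref{sec:test}, we attach to each irreducible variety a \emph{test polynomial}, which detects when a point near that variety can be moved to an exact $K$-rational solution. Its degree is $O_n(d)$ however large the degree of the variety is, and its height is controlled by the height of the variety \emph{divided by} its degree. These two properties give the optimal order in Theorem \ref{thm:round} of Section \ref{sec:round}, which turns all sufficiently small values $f_i(x)$ into zeros without changing the absolute values of the others. In Section \ref{sec:opt}, we deduce the main theorem and show that its bounds are optimal in $d$ and $h$. We also show that discreteness is necessary whenever $|K^*|\neq\RR_{>0}$.

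\subsection{Connection to Existing Literature}

Greenberg \cite{Gre66} proved that, over a complete discrete valuation ring, a solution of a polynomial system to precision $Ee+b$ agrees with an exact solution to precision $e$, for constants $E,b$ depending on the system. See \cite{MB12} for other valuation rings and \cite{Ron18} for a survey. The bare existence of minimisers over discretely valued fields can be derived from Greenberg's theorem. For one polynomial on the unit polydisc it is Ershov's theorem that these fields are extremal \cite[Theorem 4.1]{AKP12}. The substance of the present paper is therefore in the bounds.

The published general bounds known to us are at least doubly exponential in $n$. For solvability over $\ZZ_p$, Chistov and Karpinski \cite{CK97} improved the criterion of Birch and McCann \cite{BM67} to precision $h\,d^{2^{n(1+o(1))}}$; see also \cite{Chi22}. Over $F[[t]]$, Rond \cite{Ron10} bounded $E$ and $b$ by a polynomial in the total degree whose own degree is exponential in $n$. We obtain $E=c_nd^n$ and $b=c_nd^nh$. These are singly exponential, and moreover they have the exact order of growth in $d$ and $h$. The exponent $d^n$ was known over algebraically closed fields \cite{JKS92}, where the nearby solution is automatically rational.

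The descent through Chow forms, with its estimates for resultants, is the method of Nesterenko and Philippon \cite{Phi86,NP01}, which Brownawell applied to the Nullstellensatz \cite{Bro87}. Lemma \ref{lem:generate} compares Hilbert functions in the manner of Chardin and Philippon \cite{Cha89,CP99}. The closest geometric precedent for Section \ref{sec:test} is Chistov's cover of a variety by smooth pieces of degree $O_n(d^n)$ in characteristic zero \cite{Chi03}. What we add is the test polynomial with its height bound, and its use at every step of the descent to force rationality.

\section{Chow Forms and their Heights}\label{sec:chow}

In this section, we fix notation and prove the height estimates needed later.

\begin{convention}\label{con}
The field $K$ is complete for a non-trivial valuation $\val\colon K\to\RR\cup\{\infty\}$, which need not be discrete until Section \ref{sec:opt}. Its valuation ring is $\OO$, and $\val(\pi)=1$. The valuation of a vector or polynomial is the least valuation of its coordinates or coefficients. We fix $n,d\ge1$ and non-zero $f_1,\dots,f_m\in\OO[X]=\OO[X_1,\dots,X_n]$ of degree at most $d$. We consider three settings, where $h\geq1$:
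\begin{itemize}
\item[(G)] There is no further assumption.
\item[(Z)] $K\supseteq\QQ_p$, $\pi=p$, $f_i\in\ZZ[X]$ and $2^d\|f_i\|_1\le p^h$. Here $\|\cdot\|_1$ is the sum of the usual absolute values of the coefficients.
\item[(T)] $K=F(\!(t)\!)$ for any field $F$, $\pi=t$, $f_i\in F[t][X]$ and $\deg_tf_i\le h$.
\end{itemize}
We use rings $A\subseteq A'\subseteq\overline K$. In (G), $A=\OO$ and $A'$ is the valuation ring of $\overline K$. In (Z), $A=A'=\ZZ$. In (T), $A=F[t]$ and $A'$ is $\overline F[t]$, with all $p$-power roots of $t$ adjoined if $F$ has characteristic $p>0$. In every case $A'$ is a B\'ezout domain whose fraction field $k$ is infinite and perfect. We write $S=k[X]$, and a subscript $\le\delta$ restricts to degree at most $\delta$.
\end{convention}

Heights are used only in (Z) and (T). Let $P$ be a non-zero polynomial over $A'$. In (Z), let $\hgt P=\log_p\|P\|_1$, let $\mm(P)$ be the logarithmic Mahler measure to base $p$, and let $\lambda=\log_p2$. In (T), let $\hgt P=\mm(P)=\deg_tP$ and $\lambda=0$. Then $\mm(PQ)=\mm(P)+\mm(Q)$, and
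\begin{equation}\label{eq:mahler}
0\le\mm(P)\le\hgt P\le\mm(P)+\lambda\cdot(\text{sum of the partial degrees of }P);
\end{equation}
see \cite{Mah62}. Also $\hgt f_i\le h$, $d\lambda\le h$, and $\val(a)\le\mm(a)$ for $a\in A'\setminus\{0\}$. The height of a point over $\overline k$ is its absolute logarithmic Weil height, normalised so that $\pi$ has height one.

\begin{definition}
Let $u_0,\dots,u_r$ be vectors of $n+1$ indeterminates each. An \emph{$r$-form} is a non-zero polynomial in $A'[u_0,\dots,u_r]$ which, over $\overline k$, is a constant times a product of Chow forms of $r$-dimensional irreducible subvarieties of $\PP^n$. Its \emph{degree} is its degree in any one $u_i$. A $(-1)$-form is a non-zero element of $A'$. A form $C$ is \emph{prime} if it is primitive and irreducible over $k$. In that case the union $Z_C$ of its varieties is irreducible over $k$. If $Z_C\not\subseteq\{X_0=0\}$, we call $C$ \emph{affine} and write $\pp_C\subset S$ for the corresponding prime ideal.
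\end{definition}

By Gauss's lemma, every form is an element of $A'$ times a product of prime forms. We recall the classical Poisson formula \cite{Phi86,NP01}. Let $C$ be a prime $r$-form, and let $H\in A'[X_0,\dots,X_n]$ be homogeneous of degree $\delta\geq1$ and not identically zero on $Z_C$. Over the algebraic closure of $k(u_1,\dots,u_r)$, there are a scalar $a$ and vectors $\beta_j$ representing points of $Z_C$ such that
\begin{equation}\label{eq:poisson}
C=a\prod_{j=1}^{\deg C}(u_0\cdot\beta_j),\qquad\text{and we set}\qquad\Res(C,H)=a^{\delta}\prod_{j=1}^{\deg C}H(\beta_j).
\end{equation}
Then $\Res(C,H)$ is a non-zero element of $k[u_1,\dots,u_r]$, independent of the scaling of the $\beta_j$. For $r\geq1$ it is a Chow form of the intersection cycle of $Z_C$ and $H$, of degree $\delta\deg C$.

\begin{lemma}\label{lem:res}
In this situation, the following hold.
\begin{enumerate}
\item[(i)] After any specialisation of $u_1,\dots,u_r$ in an algebraically closed field $\Omega\supseteq k$, both identities in \eqref{eq:poisson} hold for some $a\in\Omega$ and some non-zero vectors $\beta_j$ representing points of $Z_C(\Omega)$.
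\item[(ii)] $\Res(C,H)$ has coefficients in $A'$, and so is an $(r-1)$-form.
\item[(iii)] In (Z) and (T), we have $\mm(\Res(C,H))\le\delta\mm(C)+\deg C\cdot\hgt H$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), extend the specialisation to a place. Scale each $\beta_j$ so that its coordinates are integral at this place and one is a unit. Then $a$ is integral by Gauss's lemma, and we apply the place to \eqref{eq:poisson}.

For the Gauss extension of any valuation $v$ of $k$, the same scaling gives $v(\Res(C,H))\ge\delta v(C)+\deg C\cdot v(H)$. This proves (ii), since $A'$ is integrally closed. Taking $v=-\deg_t$ proves (iii) in (T).

In (Z), specialise $u_1,\dots,u_r$ to complex vectors. The Mahler measure of a linear form is at least the largest absolute value of a coefficient. Hence
\begin{equation}\label{eq:arch}
\log_p|a|+\sum_j\log_p\|\beta_j\|_\infty\le\mm\big(C(\,\cdot\,,u_1,\dots,u_r)\big).
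\end{equation}
Combine this with $|H(\beta_j)|\le\|H\|_1\|\beta_j\|_\infty^\delta$ and integrate over the unit torus.
\end{proof}

The next lemma shows that most equations of a variety can be chosen of small height.

\begin{lemma}\label{lem:siegel}
Assume (Z) or (T). Let $C$ be an affine prime $r$-form and let $\delta\geq1$. Put $\pp=\pp_C$, $\mu=\hgt C/\deg C$ and $\eta=\dim_kS_{\le\delta}/\pp_{\le\delta}$. Then the elements of $\pp_{\le\delta}\cap A'[X]$ of height at most $\delta(2\mu+3n\lambda)$ span a subspace of codimension at most $\eta/2$ in $\pp_{\le\delta}$.
\end{lemma}

\begin{proof}
We first find enough points of height at most $\mu$. Let $P\in A'[X]\setminus\pp$, and let $H$ be $X_0$ times its homogenisation. Specialise $u_1,\dots,u_r$ so that $\Res(C,H)\ne0$, using roots of unity in (Z) and elements of $\overline F$ in (T). Then $a\neq0$, and the $\beta_j$ are affine points at which $P\ne0$. By the product formula, the sum of their heights is the normalised sum of $\log(|a|\prod_j\|\beta_j\|_\infty)$ over all places. By Gauss's lemma, the finite places contribute at most $0$. The infinite places contribute at most $\hgt C$, by \eqref{eq:arch} in (Z) and by Gauss's lemma in (T). So some $\beta_j$ has height at most $\mu$.

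The zeros of $\pp$ of height at most $\mu$ form a Galois-stable set. As $k$ is perfect, the preceding paragraph shows that its ideal is $\pp\overline k[X]$. Thus $\pp_{\le\delta}\otimes\overline k$ is the kernel of the matrix of evaluations at $\eta$ of these points. Let $\Theta$ be the logarithmic height of the vector of maximal minors of this matrix, with Euclidean norms at Archimedean places. It depends only on the kernel. Since $\dim S_{\le\delta}\le2^{n\delta}$, Hadamard's inequality gives $\Theta\le\eta\delta(\mu+n\lambda)$.

The kernel has a basis $(P_i)$ in $A'[X]$ with $\sum_i\log_p\|P_i\|_\infty\le\Theta$ in (Z), by \cite[Theorem 2]{BV83}. In (T), it has such a basis with $\sum_i\deg_tP_i=\Theta$, namely a minimal basis \cite{For75} over a ring $\overline F[t^{1/q}]\subseteq A'$ of definition. All summands are non-negative, so at most $\eta/2$ of them exceed $2\delta(\mu+n\lambda)$. The remaining $P_i$ have height at most $2\delta(\mu+n\lambda)+n\delta\lambda$.
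\end{proof}

\section{Test Polynomials}\label{sec:test}

We now enlarge an arbitrary irreducible variety to one that has good local equations of low degree, and apply Newton's method on the larger variety. Put
\[
D=(4n^3)^{n+1}d,\qquad h'=12n^2(D/d)\,h.
\]

\subsection{Local Equations of Low Degree}

We use two known facts. The first is Chardin's bound \cite{Cha89}: if a prime $\qq\subset S$ defines a variety of dimension $r$ and degree $\Delta$, then
\begin{equation}\label{eq:chardin}
\dim_kS_{\le\delta}/\qq_{\le\delta}\le\Delta\binom{\delta+r}{r}.
\end{equation}

For the second, let $L$ be a field and let $g_1,\dots,g_c\in L[w_1,\dots,w_c]$ have degree at most $\delta$. Let $B$ be the local algebra of $L[w]/(g)$ at an isolated closed point. Then \emph{$B$ is spanned over $L$ by polynomials of degree at most $c(\delta-1)$.} Indeed, write $g_i(w)-g_i(w')=\sum_jg_{ij}(w,w')(w_j-w_j')$ with $\deg g_{ij}\leq\delta-1$. The B\'ezoutian $\det(g_{ij})$ generates the annihilator of the diagonal ideal in $B\otimes_LB$. This annihilator is $\operatorname{Hom}_B(B^\vee,B)$ and $B$ is Gorenstein, so the B\'ezoutian defines an isomorphism $B^\vee\to B$ \cite{SS75}. Its image is spanned by polynomials of the stated degree.

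\begin{lemma}\label{lem:generate}
Let $\qq\subset S$ be a minimal prime of an ideal generated in degree at most $\delta$. Put $\delta'=4n^2\delta$ and $\eta=\dim_kS_{\le\delta'}/\qq_{\le\delta'}$. Then every subspace $W\subseteq\qq_{\le\delta'}$ of codimension at most $\eta/2$ generates $\qq S_\qq$.
\end{lemma}

\begin{proof}
Let $V(\qq)$ have dimension $r$, codimension $c$ and degree $\Delta$. We may assume $c\ge1$. Choose general linear coordinates $v_1,\dots,v_r,w_1,\dots,w_c$, so that the residue field of $\qq$ has degree $\Delta$ over $k(v)$. General linear combinations of the generators give $g_1,\dots,g_c\in\qq_{\le\delta}$ having $\qq$ as a minimal prime.

The algebra $B'=S_\qq/(WS_\qq+\qq^2S_\qq)$ has some finite length $\Lambda$, and so has dimension $\Lambda\Delta$ over $k(v)$. It is a quotient of $S_\qq/(g_1^2,\dots,g_c^2)$. Hence it has a $k(v)$-basis of monomials in $w$ of degree at most $2c\delta$. Their products with the monomials in $v$ of degree at most $\delta'-2c\delta$ are $k$-linearly independent in $S_{\le\delta'}/W$. By \eqref{eq:chardin},
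\[
\Lambda\Delta\binom{\delta'-2c\delta+r}{r}\le\frac32\eta\le\frac32\Delta\binom{\delta'+r}{r}.
\]
The first binomial coefficient divided by the second is
\[
\prod_{i=1}^r\Big(1-\frac{2c\delta}{\delta'+i}\Big)\ge1-\frac{2rc\delta}{\delta'}\ge\frac78 .
\]
Thus $\Lambda\le12/7$, so $\Lambda=1$. Nakayama's lemma completes the proof.
\end{proof}

\begin{lemma}\label{lem:stable}
For every prime $\pp\subset S$, there are an integer $\delta\ge d$ with $4n^3\delta\le D$ and a prime $\qq\subseteq\pp$ such that $\qq$ is minimal over $(\pp_{\le\delta})$ and $\qq_{\le4n^3\delta}=\pp_{\le4n^3\delta}$.
\end{lemma}

\begin{proof}
For $0\le j\le n+1$, put $\delta_j=(4n^3)^jd$. Consider the least codimension of a prime lying between $(\pp_{\le\delta_j})$ and $\pp$. These $n+2$ numbers are non-decreasing and lie in $\{0,\dots,n\}$, so those for some $j$ and $j+1$ agree. Take $\delta=\delta_j$, and let $\qq$ realise the minimum for $j+1$.
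\end{proof}

\subsection{From Algebraic Points to $K$-Points}

\begin{proposition}\label{prop:test}
Let $C$ be an affine prime form and let $\pp=\pp_C$. There are $T_C\in A[X]\setminus\pp$ of degree at most $D$ and $\gamma_C\ge0$ with the following property. Let $x\in\OO^n$, let $z$ be a zero of $\pp$ in a valued field $\Omega$ extending $\overline K$, and suppose that
\begin{equation}\label{eq:test}
2\val T_C(x)+\gamma_C<\rho<\infty,\qquad\text{where }\rho=\val(x-z).
\end{equation}
Then $\pp_{\le d}$ has a common zero $y\in\OO^n$ with $\val(x-y)\ge\rho/2$.

In (Z) and (T), we may take $\gamma_C\le1$ and $\hgt T_C\le2D\mm(C)/\deg C+h'$.
\end{proposition}

\begin{proof}
Take $\delta$ and $\qq$ from Lemma \ref{lem:stable}, and put $\delta'=4n^2\delta$. By Lemma \ref{lem:generate}, some finite set $\mathcal G\subset\pp_{\le\delta'}\cap A'[X]$ generates $\qq S_\qq$. In (Z) and (T), Lemma \ref{lem:siegel} allows us to choose its elements of height at most $\delta'(2\mu+3n\lambda)$, where $\mu=\hgt C/\deg C$.

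We write each $G\in\mathcal G$ as $\sum_l\epsilon_lG^{(l)}$, with $\epsilon_l\in k$ and $G^{(l)}\in A[X]_{\le\delta'}$, in such a way that
\begin{equation}\label{eq:components}
\val G^{(l)}(x)\ge\val G(x)-\gamma_C\qquad(x\in K^n).
\end{equation}
In (Z), there is nothing to do. In (T), take the $\epsilon_l$ to be products of elements of an $F$-basis of $\overline F$ with the powers $t^\alpha\in A'$ having $0\le\alpha<1$. Then $\gamma_C=1$ works and heights do not increase. In (G), take a suitably scaled basis of a finite extension of $K$. Then \eqref{eq:components} holds for some $\gamma_C$, because all norms on a finite-dimensional space over the complete field $K$ are equivalent.

Suppose first that some $G^{(l)}$ is not in $\pp$, and take it as $T_C$. If $\rho>0$, then $G(z)=0$ gives $\val G(x)\ge\rho$, so $\val T_C(x)\ge\rho-\gamma_C$. Since $\val T_C(x)\geq0$, condition \eqref{eq:test} never holds, and the required property is vacuous.

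Otherwise, all $G^{(l)}$ lie in $\pp_{\le\delta'}=\qq_{\le\delta'}$, and they generate $\qq S_\qq$. Choose among them a regular system of parameters $G_1,\dots,G_c$ of $S_\qq$. Since $k$ is perfect, some $c\times c$ minor $J$ of their Jacobian matrix is not in $\qq$. If $c=0$, we take $J=1$. As $\deg J\le n\delta'=4n^3\delta$, Lemma \ref{lem:stable} gives $J\notin\pp$. Set $T_C=J$.

Assume \eqref{eq:test} and put $\sigma=\val J(x)=\val J(z)$. We may take $\Omega$ complete. Consider $x(\tau)=z+\tau(x-z)$ over the Tate algebra $\Omega\langle\tau\rangle$. We have $\val G_i(x(\tau))\ge\rho>2\sigma$, and $J(x(\tau))/J(z)$ is congruent to $1$ modulo elements of positive valuation. So Newton's iteration in the $c$ variables of the minor converges to an integral vector $y(\tau)\in\Omega\langle\tau\rangle^n$ with
\[
G_i(y(\tau))=0,\qquad\val\big(y(\tau)-x(\tau)\big)\ge\rho-\sigma\geq\rho/2 .
\]
The iteration commutes with evaluation at $\tau=0$ and $\tau=1$. Hence $y(0)=z$. Moreover $y:=y(1)$ lies in $\OO^n$, because the $G_i$ have coefficients in the complete field $K$.

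It remains to see that $y$ lies on the correct component. Let $\pp_z\supseteq\qq$ be the ideal of $z$ in $S$. Since $J(z)\ne0$, the $G_i$ generate a prime of codimension $c$ in $S_{\pp_z}$, which must be $\qq S_{\pp_z}$. So for each $P\in\qq$ there is $U\in S$ with $U(z)\ne0$ and $UP\in(G_1,\dots,G_c)$. Now $U(y(\tau))\ne0$ and $\Omega\langle\tau\rangle$ is a domain, so $P(y(\tau))=0$. Thus $y$ is a zero of $\qq\supseteq\pp_{\le d}$.

Finally, we bound the height. We have $\hgt J\le\sum_i(\hgt G_i+\delta'\lambda)$; in (Z) this follows from $\|J\|_1\le\prod_i(\delta'\|G_i\|_1)$. As $n\delta'\le D$, both choices of $T_C$ satisfy $\hgt T_C\le D(2\mu+4n\lambda)$. By \eqref{eq:mahler}, $\mu\le\mm(C)/\deg C+(n+1)^2\lambda$. The claim follows from $2(n+1)^2+4n\le12n^2$ and $d\lambda\le h$.
\end{proof}

\section{Simultaneous Rounding}\label{sec:round}

To decrease an absolute polynomial sum, we must remove its small terms while keeping the others under control. The next theorem does this with a single threshold.

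\begin{theorem}\label{thm:round}
There is $b\ge0$, depending only on $K$ and the $f_i$, with the following property. For every $x\in\OO^n$ and $e\ge0$, there are $y\in\OO^n$ and a real number $s$ with $e\le s\le c_nd^ne+b$ such that
\[
\val(x-y)>s\qquad\text{and}\qquad f_i(y)=0\ \text{ whenever }\val f_i(x)>s.
\]
In (Z) and (T), we may take $b=c_nd^nh$.
\end{theorem}

Note that $|f_i(y)|=|f_i(x)|$ for all remaining $i$, since $\val(f_i(y)-f_i(x))>s$.

\begin{proof}
\emph{Step 1: A finite family of descents.} We build $r$-forms $\Psi_r$ for $r=n,\dots,-1$. We start with the Chow form $\Psi_n=\det(u_0,\dots,u_n)$ of $\PP^n$. Given $\Psi_r$, fix a factorisation $\Psi_r=\alpha\prod_lC_l$ with $\alpha\in A'$ and prime forms $C_l$, and set
\[
\Psi_{r-1}=\alpha\prod_l\Res(C_l,H_l),
\]
renumbering the $u_i$. Here $H_l$ has degree $D$ and does not vanish identically on $Z_{C_l}$. It is required to be a power $X_j^D$, or the homogenisation in degree $D$ of some $f_i$ or of $T_{C_l}$. Thus $\deg\Psi_r=D^{n-r}$ for $r\geq0$.

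Each stage involves finitely many choices. So there are finitely many such descents, and the family of all of them does not depend on $x$ or $e$. Let $\gamma$ be the largest $\gamma_C$ that occurs, and let $\theta$ be the largest valuation of a final constant $\Psi_{-1}$. We will prove the theorem for any $b$ with
\begin{equation}\label{eq:b}
b\ge2^n(\theta+2D^n\gamma).
\end{equation}

\emph{Step 2: The size of $b$.} In (Z) and (T), Lemma \ref{lem:res}(iii) and Proposition \ref{prop:test} give $\mm(\Res(C_l,H_l))\le3D\mm(C_l)+h'\deg C_l$. Therefore
\[
\mm(\Psi_{r-1})\le3D\mm(\Psi_r)+h'D^{n-r}.
\]
Since $(n+1)!\le2^{n^2}$, we have $\mm(\Psi_n)\le n^2\lambda$, and so $\mm(\Psi_{n-1})\le2h'$. By induction, $\mm(\Psi_{n-1-i})\le2(4D)^ih'$. Hence $\theta\le2(4D)^nh'$. As $\gamma\le1\le h$, the right side of \eqref{eq:b} is at most
\[
26n^28^n(4n^3)^{(n+1)^2}d^nh\le c_nd^nh,
\]
where we used $26n^28^n\le(4n)^{(n+1)^2}$. In all settings we also have $2^{n+1}D^n\le c_nd^n$.

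\emph{Step 3: The proximity of a form to $x$.} Fix $x$ and $e$, put $N=c_nd^ne+b$, and suppose that no pair $(y,s)$ as in the statement exists. Since $(x,N)$ is not such a pair, some $f_i(x)$ has finite valuation greater than $N$. Let $\nu$ be the least such valuation, attained by $f\in\{f_1,\dots,f_m\}$.

For new indeterminates $\tau_{il}$, put $u_i'=(-\sum_l\tau_{il}x_l,\tau_{i1},\dots,\tau_{in})$. These are generic hyperplanes through $x$. For an $r$-form $\Psi$, define
\[
\Phi(\Psi)=\val\Psi(u_0',\dots,u_r')\in[0,\infty].
\]
Then $\Phi$ is additive on products, $\Phi(\Psi_n)=\infty$, and $\Phi=\val$ on constants.

Let $C$ be a prime $r$-form and let $H$ be an admissible choice for it. Apply Lemma \ref{lem:res}(i) to $u_1',\dots,u_r'$. We take for $\Omega$ the algebraic closure of $\overline K(\tau_{il}:i\ge1)$, with an extension of the Gauss valuation. The proof of that lemma provides $a$ and the $\beta_j$ independently of $H$. Scale them so that $\val\beta_j=0$. Then $\val a\ge0$. Put
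\[
\rho_j=\min_{1\le l\le n}\val(\beta_{jl}-x_l\beta_{j0})\geq0,\qquad\rho=\max_j\rho_j .
\]
Since $\val(\beta_j-\beta_{j0}(1,x))\geq\rho_j$, the identities \eqref{eq:poisson} give
\begin{equation}\label{eq:prox}
\Phi(C)=\val a+\sum_j\rho_j,\qquad\Phi(\Res(C,H))\ge\val a+\sum_j\min\{\val H(1,x),\rho_j\}.
\end{equation}
If $\rho>0$, then $\beta_{j0}$ is a unit for any $j$ with $\rho_j=\rho$. In that case $C$ is affine, and $\pp_C$ has a zero $z$ with $\val(x-z)=\rho$.

\emph{Step 4: Choosing the descent.} We claim that $H$ can be chosen so that
\begin{equation}\label{eq:step}
\Phi(\Res(C,H))\ge\min\{\nu,\Phi(C)/2\}-(e+\gamma)\deg C .
\end{equation}
We use the first of the following cases that applies.
\begin{enumerate}
\item[(a)] If $\rho\le2e$, take any $X_j^D$ that does not vanish identically on $Z_C$. Since $\frac12\sum_j\rho_j\le e\deg C$, the claim follows from \eqref{eq:prox}.
\item[(b)] If $f\notin\pp_C$, use $f$. Then \eqref{eq:prox} gives the lower bound $\min\{\nu,\Phi(C)\}$.
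\item[(c)] If some $f_i\notin\pp_C$ has $\val f_i(x)\ge\rho/2$, use $f_i$. The $j$th minimum in \eqref{eq:prox} is then at least $\rho_j/2$.
\item[(d)] If $2\val T_C(x)+\gamma_C\ge\rho$, use $T_C$. The $j$th minimum is then at least $\rho_j/2-\gamma$.
\end{enumerate}
Suppose that no case applies. Then $f\in\pp_C$, so $2e<\rho\le\nu<\infty$. Proposition \ref{prop:test} gives $y\in\OO^n$ with $\val(x-y)\ge\rho/2$ at which every $f_i\in\pp_C$ vanishes. Every other $f_i$ has $\val f_i(x)<\rho/2<\nu$, and hence $\val f_i(x)\le N$ by the choice of $\nu$. Let $s$ be the maximum of $e$ and these valuations. Then $e\le s\le N$ and $s<\rho/2$, so $(y,s)$ is a pair as in the statement. This contradicts our assumption and proves the claim.

\emph{Step 5: Conclusion.} The function $\min\{\nu,\cdot\}$ is subadditive on $[0,\infty]$, and $\val\alpha\ge0$. Summing \eqref{eq:step} over the prime factors of $\Psi_r$ therefore gives
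\[
\Phi(\Psi_{r-1})\ge\min\{\nu,\Phi(\Psi_r)/2\}-(e+\gamma)D^{n-r}.
\]
Starting from $\Phi(\Psi_n)=\infty$, we obtain $\Phi(\Psi_{n-1-i})\ge2^{-i}\nu-(e+\gamma)(1+D+\dots+D^i)$. For $i=n$, this yields $\theta\ge2^{-n}\nu-2D^n(e+\gamma)$. By \eqref{eq:b}, we get $\nu\le2^{n+1}D^ne+b\le N$, a contradiction.
\end{proof}

When all the $f_i(x)$ are small, we recover Greenberg's theorem with explicit constants.

\begin{corollary}\label{cor:greenberg}
Assume (Z) or (T), and let $e\geq0$. If $x\in\OO^n$ satisfies $\val f_i(x)>c_nd^n(e+h)$ for all $i$, then the $f_i$ have a common zero $y\in\OO^n$ with $\val(x-y)>e$.
\end{corollary}

\section{Optimisation on Polydisc Spaces}\label{sec:opt}

We now return to $\ell=\sum_ia_i|f_i|$ with $a_i>0$. Rescaling the weights shows that there is no loss of generality in taking $f_i\in\OO[X]$. By definition, $|f_i(B)|$ is the supremum of $|f_i|$ on the polydisc $B$. So $\ell(B)\ge\ell(x)$ for any centre $x\in K^n$ of $B$, and a minimiser on $K^n$ is also a minimiser on $\mathcal B^n$.

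\subsection{Existence, Location and Growth}

\begin{definition}
The \emph{spread} of the weights is the least integer $\omega\ge0$ with $|\pi|^{-\omega}\min_ia_i\ge\sum_ia_i$. For $N\ge0$ and $x\in K^n$, the \emph{truncated loss} is
\[
\ell_N(x)=\sum_{i\,:\,\val f_i(x)\le N}a_i|f_i(x)|.
\]
\end{definition}

\begin{theorem}\label{thm:main}
Let $K$ be complete and discretely valued. Let $f_1,\dots,f_m\in\OO[X]$ be non-constant of degree at most $d$, and suppose that their top-degree homogeneous parts have no common zero in $K^n\setminus\{0\}$.
\begin{enumerate}
\item[(i)] The function $\ell$ has a global minimum $\ell_*$ on $\mathcal B^n$. The set $M=\{x\in K^n\mid\ell(x)=\ell_*\}$ is non-empty and bounded.
\item[(ii)] There is $\kappa>0$ such that $\ell(x)-\ell_*\ge\kappa\min\{1,\dist(x,M)\}^{c_nd^n}$ for all $x\in K^n$, where distances are taken in the maximum norm.
\item[(iii)] In (Z) and (T), put
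\[
R=c_nd^{n-1}h+\omega,\qquad N=c_nd^n(h+\omega).
\]
Every $x\in M$ has $\val(x)\ge-R$, and for each $i$ either $f_i(x)=0$ or $\val f_i(x)\le N$. Moreover,
\[
\ell_*=\min\{\ell_N(x)\mid x\in K^n,\ \val(x)\ge-R\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Sigma=\{x\in K^n\mid\val f_i(x)\ge-\omega\text{ for all }i\}$, which contains $\OO^n$. We claim that there are $R,N\ge0$, given by the stated formulas in (Z) and (T), such that every $x\in\Sigma$ satisfies
\begin{equation}\label{eq:claim}
\val(x)\ge-R\qquad\text{and}\qquad\ell(y)\le\ell_N(x)\ \text{ for some }y\in K^n .
\end{equation}
For $x\in\OO^n$, this is Theorem \ref{thm:round} with $e=0$.

Otherwise, let $\val(x)=\val(x_j)=-g<0$. We pass to the chart $z_j=1/x_j$ and $z_l=x_l/x_j$ for $l\ne j$, so that $z\in\OO^n$ and $\val z_j=g$. The polynomial $F_i$ defined by $F_i(z)=z_j^{\deg f_i}f_i(x)$ has degree at most $d$ and the same coefficients as $f_i$. It satisfies $\val F_i(z)\ge g-\omega$. By hypothesis, the $F_i$ have no common $K$-rational zero whose $j$th coordinate is zero.

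After $z_j$ is replaced by $0$, all the $F_i$ still have valuation at least $g-\omega$. Theorem \ref{thm:round} in $n-1$ variables, with $e=0$, therefore bounds $g-\omega$. In (Z) and (T), the bound is at most $c_nd^{n-1}h$. If $n=1$, the restrictions are non-zero constants and the same bound is immediate. This proves the first half of \eqref{eq:claim}.

Next, apply Theorem \ref{thm:round} with $e=0$ to the point $z$ and the polynomials $X_j,\pi^\omega F_1,\dots,\pi^\omega F_m$. In (Z) and (T), these satisfy Convention \ref{con} with $h+\omega$ in place of $h$. In (G), we take $N$ large enough for the finitely many charts. We obtain a point $z'$ and a threshold $s\le N$. All these polynomials have valuation at least $g$ at $z$. If $g>s$, they would all vanish at $z'$, which is impossible. So $g\le s$ and $\val z_j'=g$, and $z'$ corresponds to a point $y\in K^n$. Each $|f_i(y)|$ equals $0$ or $|f_i(x)|$. It equals $0$ if $\val f_i(x)>N$, since then $\val(\pi^\omega F_i(z))>s$. This proves \eqref{eq:claim}.

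Let $g_0$ be the least positive element of $\val(K^*)$. Outside $\Sigma$, we have
\begin{equation}\label{eq:outside}
\ell\ge\ell_N\ge|\pi|^{-g_0}\sum_ia_i>\sum_ia_i\ge\ell(0).
\end{equation}
On $\Sigma$, the function $\ell_N$ takes finitely many values, by discreteness. So $\ell_N$ attains its minimum over $K^n$ at a point of $\Sigma$. By \eqref{eq:claim} and $\ell_N\le\ell$, this value is also the minimum of $\ell$, and $M\subseteq\Sigma$. For $x\in M$ we get $\ell_N(x)=\ell(x)$, so every term omitted from $\ell_N(x)$ is zero. This proves (i) and (iii).

For (ii), inequality \eqref{eq:outside} shows that $\ell-\ell_*$ is bounded away from zero outside a bounded set. Rescale the variables so that this set lies in $\OO^n$, and rescale the $f_i$ and $a_i$ so that the $f_i$ are again integral. This affects only $\kappa$. Put $E=c_nd^n$. By Theorem \ref{thm:round}, for all $x\in\OO^n$ and $e\ge0$ there is $y$ with
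\begin{equation}\label{eq:move}
\val(x-y)>e\qquad\text{and}\qquad\ell(y)\le\ell_{Ee+b}(x).
\end{equation}
In particular, $\ell_b\ge\ell_*$ on $\OO^n$. Since $\ell_b$ takes finitely many values there, some $\varepsilon>0$ has the property that $\ell(x)<\ell_*+\varepsilon$ forces $x\in\OO^n$ and $\ell_b(x)=\ell_*$.

Consider such an $x\notin M$, and let $\nu<\infty$ be the least $\val f_i(x)$ exceeding $b$. For $0\le e<(\nu-b)/E$, we have $\ell_{Ee+b}(x)=\ell_b(x)=\ell_*$, so the point $y$ in \eqref{eq:move} lies in $M$. Hence $\dist(x,M)^E\le|\pi|^{\nu-b}$, whereas $\ell(x)-\ell_*\ge|\pi|^\nu\min_ia_i$. Thus (ii) holds with $\kappa=\min\{\varepsilon,|\pi|^b\min_ia_i\}$.
\end{proof}

\begin{remark}
If $\val(x),\val(x')\ge-R$ and $\val(x-x')>N+dR$, then $\ell_N(x)=\ell_N(x')$. Over a local field, part (iii) therefore determines $\ell_*$ exactly from one centre in each of finitely many rational polydiscs, of valuative radius $O_n(d^n(h+\omega))$. For minimisation below the Gauss point, no hypothesis at infinity and no dependence on the weights is needed. Indeed, Theorem \ref{thm:round} gives $\min_{\OO^n}\ell=\min_{\OO^n}\ell_N$ with $N=c_nd^nh$.
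\end{remark}

Failure of existence over $\mathbb C_p$ is noted in \cite{LFMR26}. The following variant of the construction in \cite[Proposition 3.4]{AKP12} shows that our hypothesis on $K$ is exact among all fields with $|K^*|\ne\RR_{>0}$.

\begin{proposition}
If the valuation is not discrete and $|K^*|\ne\RR_{>0}$, then the conclusion of Theorem \ref{thm:main}(i) fails for some $\ell$ in two variables that satisfies the hypothesis at infinity.
\end{proposition}

\begin{proof}
Choose $r\in\RR_{>0}\setminus|K^*|$ and let $\ell=r^{-1}|X_1|+r|X_2|+3|X_1X_2-1|$. If $|x_1x_2|\ne1$, then $\ell(x)\ge3$. Otherwise, $\ell(x)\ge|x_1|/r+r/|x_1|>2$. Since $|K^*|$ is dense, taking $x_2=1/x_1$ and $|x_1|\to r$ shows that the infimum is $2$.
\end{proof}

\subsection{Extended Example: Optimality of the Bounds}

We adapt the standard extremal systems for the Nullstellensatz; see \cite{Bro87,JKS92}. Let $d\ge2$ and let all weights be $1$, so that $\omega$ depends only on $n$ and $|\pi|$. Let $g\ge1$ be an integer. In (T), we may take $h=g$ below. In (Z), we assume $g\ge d$ and may take $h=3g$. Each system satisfies the hypothesis at infinity.

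\begin{example}[The exponent]
Let $f_1=X_1^d$ and $f_i=X_{i-1}-X_i^d$ for $2\le i\le n$. Then $M=\{0\}$. For $|\xi|<1$, the point with $x_i=\xi^{d^{n-i}}$ has $\dist(x,M)=|\xi|$ and $\ell(x)=|\xi|^{d^n}$. So the exponent in Theorem \ref{thm:main}(ii) must be at least $d^n$, as must the coefficient of $e$ in Corollary \ref{cor:greenberg}.
\end{example}

\begin{example}[The precision]
Add $f_{n+1}=X_n-\pi^g$ to this system. There is now no common zero, and taking $\xi=\pi^g$ gives $0<\ell_*\le|\pi|^{gd^n}$. So at every minimiser, some $f_i$ has finite valuation at least $gd^n$. Thus $N$ must have order at least $d^nh$, as must the constant term in Corollary \ref{cor:greenberg}.
\end{example}

\begin{example}[The radius]
For $n\ge2$, let
\[
f_1=X_1^d-X_n^{d-1},\qquad f_i=X_{i-1}X_n^{d-1}-X_i^d\quad(1<i<n),\qquad f_n=X_{n-1}-\pi^gX_n .
\]
The point with $x_n=\pi^{-gd^{n-1}}$ and $x_i=\pi^{gd^{n-1-i}}x_n$ for $i<n$ is a common zero, and hence a minimiser. So $R$ must have order at least $d^{n-1}h$. For $n=1$, use $\pi^gX_1-1$.
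\end{example}

\section{Discussion}

The existence of minimisers rests on the discreteness of the valuation, and the size of the residue field plays no role. Requiring solutions to be $K$-rational changes the worst-case growth exponent $d^n$ of algebraically closed fields by at most a factor depending on the dimension.

\subsection{Directions for Future Research}

We do not claim that $c_n$ is optimal. Its size comes from Lemma \ref{lem:stable}, and test polynomials of degree $n^{O(1)}d$ would reduce the growth exponent to $n^{O(n)}d^n$. In (Z), our size parameter $h$ includes the term $d\log_p2$, which may be unnecessary for polynomials with very small coefficients. Finally, Theorem \ref{thm:round} also holds when $|K^*|=\RR_{>0}$, but we have not decided for which of these fields minima always exist. That question is related to the classification of extremal fields \cite{AKP12}.

\end{document}
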